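# The Exact Logical Expressiveness of Graph Neural Networks with Path-Neighbor Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for knowledge graph reasoning are often compared by the logical rules they can learn. The path-neighbor enhanced GNN (PN-GNN) of Yu et al. (2026) pools over the entities between the head and the tail of a query. Its main theorems say that it is stronger than a conditional GNN (C-GNN) and that each further hop strengthens it, but they give no upper bound. We determine its power exactly, for every number $k$ of hops. In the truncated-ReLU model of that analysis, with rational weights, a monadic second-order classifier can be learned by a $k$-hop PN-GNN if and only if it is definable in an explicit first-order logic $\mathrm{PCML}_k$. Besides counting path neighbors, this logic needs a quantifier that measures how much paths overlap. The upper bound allows arbitrary pooling and scoring functions and unbounded degrees. We also show that each pooled set adds power that all the others together lack, and that no number of hops adds a conjunctive rule to those of C-GNN.

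## 1 Introduction

A knowledge graph (KG) stores facts as labeled edges between entities, and KG reasoning asks which missing facts are supported by the stored ones. Many successful methods are C-GNNs. They mark the head $u$ of a query, pass messages along the edges, and score each candidate tail $v$.

The power of such a model can be measured by the inputs it separates, or by the rules that one network evaluates correctly on all inputs. We study the second measure. For C-GNN the answer is known: its first-order (FO) rules are those of graded modal logic, written CML (Huang et al. 2023; Qiu et al. 2024).

To go beyond CML, Yu et al. (2026) pool the representations of the entities at distance $i$ from the head and distance $j$ to the tail. Their Theorems 9 and 12 state the strict chain
$$\text{C-GNN}\;<\;\text{1-hop PN-GNN}\;<\;\text{2-hop PN-GNN}\;<\;\cdots.$$
This does not say which rules any member of the chain can learn.

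One might expect CML extended by statements of the form "at least $n$ pooled entities satisfy $\varphi$". That logic is too weak. Suppose a bank $u$ finances funds, each supplier of a company $v$ is owned by one of these funds, and we ask whether no fund owns two suppliers. PN-GNN can answer by comparing the numbers of pooled funds and pooled suppliers, although no fixed threshold on either number suffices. Arithmetic on unbounded counts can therefore express new FO rules. The difficulty is to find all rules that arise in this way.

In this paper, we find them all. Our contributions are:

- **An exact characterization.** For every $k$, the monadic second-order (MSO) classifiers learned by $k$-hop PN-GNNs are exactly those of a logic $\mathrm{PCML}_k\subseteq\mathrm{FO}$ (Theorem 5). Sum pooling attains the whole logic, and no pooling function exceeds it.
- **A stronger hierarchy.** Each pair $(i,j)$ contributes a rule that all other pairs together cannot learn (Theorem 6). The chain above is a special case.
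- **The conjunctive rules.** A union of conjunctive rules is learned by some PN-GNN if and only if it is learned by a C-GNN (Theorem 7). In particular, the rule $U$ that motivated PN-GNN is not learned on all KGs (Section 6).

## 2 Related Work

### 2.1 Expressivity of Graph Neural Networks

Barceló et al. (2020) identified the FO classifiers of message passing with graded modal logic, using a theorem of Otto (2019). The problem becomes harder once a network aggregates beyond its neighbors. With global readout, GNNs express FO properties outside two-variable counting logic (Hauke and Wałęga 2026).

Exact characterizations with readout are known when the readout does not count or only takes means (Ahvonen et al. 2025), and when aggregation or degrees are bounded (Cuenca Grau, Feng, and Wałęga 2026; Funk and Kojelis 2026). In our setting both the local sums and the pooled sums are unbounded. Moreover, the pooled sets depend on the edges, so rewiring a graph can change them. This dependence is what produces the overlap quantifier.

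Wałęga and Cuenca Grau (2026) characterize the homomorphism-preserved classifiers of plain message passing. Theorem 7 treats this question for PN-GNN, which is not invariant under unravelling.

### 2.2 Knowledge Graph Reasoning based on GNN

Huang et al. (2023) and Qiu et al. (2024) characterized conditional models such as NBFNet (Zhu et al. 2021). Lachi et al. (2025) compare link models, including models that pool common neighbors, by their separating power. The closest work is Yu et al. (2026), from which we take the architecture. We know of no earlier logical upper bound for it.

## 3 Background

### 3.1 Knowledge Graphs and Classifiers

Fix a finite nonempty set $R$ of relations and a finite set of unary predicates that includes $P_h$. An *instance* is a finite KG $G$ with a head $u$ and a tail $v$, in which $P_h$ holds exactly at $u$. We allow loops, several relations between the same two entities, and $u=v$.

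Let $\mathcal N_r(x)=\{y: r(y,x)\}$. Let $d(x,y)$ be the length of a shortest directed path from $x$ to $y$, using any relations.

A *classifier* is a Boolean function of instances. It is an FO or MSO classifier if a formula of that logic defines it. A network *learns* a classifier if the two agree on every instance.

### 3.2 Conditional Graph Neural Networks

A *backbone* starts from the 0/1 vector $\mathbf h_x^{(0)}$ of unary predicates and computes, for $l<L$,
$$\mathbf h_x^{(l+1)}=\sigma\Big(\mathbf h_x^{(l)}\mathbf W^{(l)}+\sum_{r\in R}\sum_{y\in\mathcal N_r(x)}\mathbf h_y^{(l)}\mathbf A_r^{(l)}+\mathbf b^{(l)}\Big),\tag{1}$$
where $\sigma(a)=\min(\max(0,a),1)$. This is the update analyzed by Yu et al. (2026, Eq. 14). We take the weights to be rational. Depth and width are arbitrary, and sums are exact. A C-GNN outputs a Boolean function of $\mathbf h_v^{(L)}$.

## 4 Logical Expressive Power of Conditional GNN

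CML formulas $\varphi(x)$ are built from $\top$ and unary predicates by $\neg$, $\wedge$ and the quantifiers $\exists^{\ge n}y\,(r(y,x)\wedge\varphi(y))$. A formula is *modal* if it uses only $n=1$. For example, $d(u,x)=i$ is modal for each fixed $i$. A CML formula defines a classifier by evaluation at the tail.

We use the following known result.

**Theorem 1** (Barceló et al. 2020; Qiu et al. 2024). *For any finite list of CML formulas, there is a backbone with integer weights such that $\mathbf h_x^{(L)}$ contains their truth values at $x$.*

## 5 Path-Neighbor Enhanced GNN

### 5.1 Model

For $i,j\ge1$, define the *cell*
$$C_{ij}=\{w: d(u,w)=i,\ d(w,v)=j\}.$$
Put $K=k+1$. A *$k$-hop PN-GNN* consists of a backbone and an arbitrary Boolean function of $\mathbf h_v^{(L)}$ and the multisets
$$\{\!\{\mathbf h_w^{(L)}:w\in C_{ij}\}\!\},\qquad i+j\le K.$$
As in the main text of Yu et al., one hop uses $C_{11}$, and two hops add $C_{12}$ and $C_{21}$. The definition covers every choice of pooling, fusion and scoring function.

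A PN-GNN is *simple* if it sums each multiset, concatenates the sums with $\mathbf h_v^{(L)}$, and applies a multilayer perceptron.

### 5.2 Logical Expressive Power of PN-GNN

Write $D_j=\{x:d(x,v)=j\}$.

**Definition 2 (Path CML).** A formula of $\mathrm{PCML}_k$ is a Boolean combination of the atoms below. Here $\varphi\in\mathrm{CML}$, $i,j,n\ge1$, $i+j\le K$, $m,e\ge0$, and $Y=\{y:d(u,y)=i,\ \varphi(y)\}$.

1. *Tail atoms* $\varphi(v)$.
2. *Count atoms* $\exists_{ij}^{\ge n}\varphi$: at least $n$ entities of $C_{ij}$ satisfy $\varphi$.
3. *Overlap atoms* $\mathsf O_{ij}^{m,e}\varphi$: each entity of $D_{j-1}$ receives at most $m$ edges from $Y$, and
$$\#\{\text{edges from }Y\text{ to }D_{j-1}\}-|Y\cap D_j|\le e.\tag{2}$$

Each member of $Y\cap D_j$ needs one edge into $D_{j-1}$, so (2) allows at most $e$ further edges. The rule about funds and suppliers is $\mathsf O_{12}^{1,0}\top$.

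We prove two lemmas.

**Lemma 3.** *Every $\mathrm{PCML}_k$ formula defines an FO classifier that a simple $k$-hop PN-GNN learns.*

**Lemma 4.** *Every MSO classifier learned by a $k$-hop PN-GNN is definable in $\mathrm{PCML}_k$.*

Together they give our main result (see Appendices A.1–A.5 for the proofs).

**Theorem 5.** *For every $k\ge0$ and every classifier $Q$, the following are equivalent:*

1. *$Q$ is an MSO classifier learned by a $k$-hop PN-GNN.*
2. *$Q$ is an FO classifier learned by a simple $k$-hop PN-GNN.*
3. *$Q$ is definable in $\mathrm{PCML}_k$.*

Most of the work lies in Lemma 4. As in theorems of van Benthem–Rosen type (see Otto 2019), we alternate between changes that the network cannot see and changes that the formula cannot see. The usual unravelling is unavailable, because it changes the cells. We proceed in three steps.

First, we rewire any graph into a forest with a bounded number of complete connections, keeping all pooled multisets. Second, we use this form to replace the states of the backbone, which may compare unbounded counts, by CML-definable surrogates. Third, we show that only thresholds on cell counts and overlaps matter.

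The next result strengthens Theorems 9 and 12 of Yu et al. We use the convention that pooling the empty multiset gives zero.

**Theorem 6.** *Let $i,j\ge1$. The FO classifier $C_{ij}\ne\emptyset$ is learned by pooling $C_{ij}$ alone, with any of sum, mean, max and min. It is not learned by pooling all the other cells, even with arbitrary message-passing functions and a single relation.*

Thus models pooling one set of cells subsume models pooling another exactly when the first set contains the second. In particular,
$$\mathrm{CML}=\mathrm{PCML}_0\subsetneq\mathrm{PCML}_1\subsetneq\mathrm{PCML}_2\subsetneq\cdots.$$

A *conjunctive rule* is an existentially quantified conjunction of facts, with the head and tail as free variables. Finite unions of such rules are preserved under homomorphisms of instances, meaning maps that preserve facts, head and tail. For these classifiers the hierarchy collapses.

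**Theorem 7.** *Let $Q$ be an MSO classifier preserved under homomorphisms. If a $k$-hop PN-GNN learns $Q$ for some $k$, then a modal formula defines $Q$, and hence a C-GNN learns it.*

Theorems 6 and 7 are proved in Appendix A.6.

## 6 Examples on Synthetic Graphs

**Overlap atoms are necessary.** Take $n$ internally disjoint paths $u\to a_s\to b_s\to v$. Form a second instance by replacing $a_2\to b_2$ with $a_1\to b_2$. Each entity satisfies the same CML formulas in both instances, and the only change to the cells is that $C_{12}$ loses $a_2$. So any fixed tail and count atoms agree on the two instances for large $n$. However, $\mathsf O_{12}^{1,0}\top$ holds only in the first.

**The rule $U$.** Lemma 8 of Yu et al. states that PN-GNN learns
$$U=\exists z_1z_2z_3\;\big(r_1(u,z_1)\wedge r_2(z_1,z_2)\wedge r_3(z_2,v)\wedge r_4(z_1,z_3)\wedge r_5(z_3,v)\big).$$
Their argument separates two particular graphs by the size of $C_{12}$. The statement fails when learning means agreement on all KGs.

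To see this, take the edges $r_1(u,a_s)$, $r_2(a_s,b_s)$, $r_4(a_s,c_s)$ and $r_3(b_s,v_s)$ for $s=1,2$. Add $r_1$-edges from every $b_s$ and $c_s$ to both $v_1$ and $v_2$. Let $G$ also contain the edges $r_5(c_s,v_s)$, and let $H$ instead contain $r_5(c_s,v_{3-s})$.

With tail $v_1$, the rule holds in $G$ and fails in $H$. All distances agree. By induction on layers, entities with the same letter have the same representation in both graphs, under any message-passing functions. So no PN-GNN learns $U$. The strict chain remains true, since our proof of Theorem 6 does not use $U$.

**The activation matters.** Over a single relation, consider the conjunctive rule $r(u,v)\wedge r(v,v)$. The graphs for $i=j=1$ in the proof of Theorem 6 show that it is not in CML. By Theorems 5 and 7, it is in no $\mathrm{PCML}_k$.

With an unbounded ReLU, however, one hop learns it. If $v\ne u$ and $r(u,v)$, then the number of in-neighbors of $v$ at distance 1 from $u$ exceeds $|C_{11}|$ exactly when $r(v,v)$ holds. If $v=u$, the rule is just $r(u,v)$. So Theorem 5 does not extend unchanged to unbounded activations.

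## 7 Conclusion

We have determined the logical expressive power of $k$-hop PN-GNN relative to FO and MSO. Path-neighbor aggregation adds counting within cells and bounded overlap tests to CML, and nothing else. Every cell contributes new rules, but none of these is conjunctive.

For mean, max or min pooling alone, our result gives an upper bound and a strict hierarchy, but not an exact logic. We also leave open the cases of irrational weights, unbounded activations, and inputs required to contain inverse edges.

## References

- Ahvonen, V.; Funk, M.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2025. Expressive Power of Graph Transformers via Logic. arXiv:2508.01067.
- Barceló, P.; Kostylev, E.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J.-P. 2020. The Logical Expressiveness of Graph Neural Networks. *ICLR*.
- Benedikt, M.; Lu, C.-H.; Motik, B.; and Tan, T. 2024. Decidability of Graph Neural Networks via Logical Characterizations. *ICALP*.
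- Cuenca Grau, B.; Feng, E.; and Wałęga, P. 2026. The Correspondence Between Bounded Graph Neural Networks and Fragments of First-Order Logic. arXiv:2505.08021.
- Eisenbrand, F.; and Shmonin, G. 2006. Carathéodory Bounds for Integer Cones. *Operations Research Letters* 34.
- Funk, M.; and Kojelis, D. 2026. Understanding the Expressive Power of GNNs with Global Readout. arXiv:2604.22870.
- Gajarský, J.; and Hliněný, P. 2015. Kernelizing MSO Properties of Trees of Fixed Height, and Some Consequences. *Logical Methods in Computer Science* 11.
- Hauke, S.; and Wałęga, P. 2026. Aggregate-Combine-Readout GNNs Can Express Logical Classifiers Beyond the Logic C². *AAAI*.
- Huang, X.; Romero, M.; Ceylan, İ.; and Barceló, P. 2023. A Theory of Link Prediction via Relational Weisfeiler-Leman on Knowledge Graphs. *NeurIPS*.
- Lachi, V.; et al. 2025. Bridging Theory and Practice in Link Representation with Graph Neural Networks. arXiv:2506.24018.
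- Makowsky, J. 2004. Algorithmic Uses of the Feferman–Vaught Theorem. *Annals of Pure and Applied Logic* 126.
- Otto, M. 2019. Graded Modal Logic and Counting Bisimulation. arXiv:1910.00039.
- Qiu, H.; Zhang, Y.; Li, Y.; and Yao, Q. 2024. Understanding Expressivity of GNN in Rule Learning. *ICLR*.
- Ryser, H. 1957. Combinatorial Properties of Matrices of Zeros and Ones. *Canadian Journal of Mathematics* 9.
- Wałęga, P.; and Cuenca Grau, B. 2026. Structural Preservation and the Logical Expressiveness of Graph Neural Networks. arXiv:2606.17882.
- Yu, H.; Zhao, X.; Li, A.; Chen, K.; Liu, Z.; and Peng, Z. 2026. Enhancing Logical Expressiveness in Graph Neural Networks via Path-Neighbor Aggregation. *AAAI*. arXiv:2511.07994.
- Zhu, Z.; Zhang, Z.; Xhonneux, L.-P.; and Tang, J. 2021. Neural Bellman-Ford Networks. *NeurIPS*.

## Appendix A. Proofs

### A.1 From Formulas to PN-GNN

**Lemma 3 (Restated).** *Every $\mathrm{PCML}_k$ formula defines an FO classifier that a simple $k$-hop PN-GNN learns.*

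*Proof.* Fixed distances are FO-definable. Hence so are tail atoms, count atoms and the first condition of an overlap atom. The left side of (2) equals
$$\sum_{y\in Y}\big(\#\{\text{edges from }y\text{ to }D_{j-1}\}-[y\in D_j]\big).$$
The summands are nonnegative integers. So the sum exceeds $e$ exactly when some set of at most $e+1$ entities contributes more than $e$, which is an FO condition.

By Theorem 1, a backbone can compute the CML formulas occurring in the atoms. For each overlap atom, let it also compute "$x$ receives exactly $s$ edges from $Y$" for $s\le m$, and "$x$ receives more than $m$ edges from $Y$". For each such formula $\chi$, let it compute "$d(u,x)=j-1$ and $\chi(u)$". This is in CML because $P_h$ marks $u$.

An entity $x\in D_{j-1}$ that receives an edge from $Y$ has $d(u,x)\le i+1$. If $j=1$, it is $v$. Otherwise it is $u$ or lies in a cell $C_{i',j-1}$ with $i'\le i+1$, and that cell is pooled.

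Each atom is therefore a conjunction of integer linear inequalities in $\mathbf h_v^{(L)}$ and the pooled sums. On integers, $\sigma(a-b+1)$ is the truth value of $a\ge b$. So a perceptron computes the atoms and their Boolean combination. ∎

### A.2 States, Levels and Pumping

In A.2–A.5, fix a $k$-hop PN-GNN that learns an MSO classifier $Q$.

By adding layers and one coordinate, we may assume that $L\ge K$ and that this coordinate of $\mathbf h_x^{(l)}$ equals $[d(u,x)\le l]$. It is computed as the disjunction of its previous values at $x$ and at the in-neighbors of $x$. Let $\operatorname{hd}(x)=d(u,x)$ if this is at most $K$, and $\operatorname{hd}(x)=\infty$ otherwise.

**States.** Put $\tau^l(x)=(\mathbf h_x^{(0)},\dots,\mathbf h_x^{(l)})$. These histories range over finite sets $T_l$, as observed by Benedikt et al. (2024). We need the following form of this fact.

Let $T_0$ be the set of 0/1 input vectors. For $t\in T_l$ and $c\in\mathbb N^{R\times T_l}$, let $f_l(t,c)$ be the extension of $t$ that (1) computes when $c$ counts the in-neighbors by relation and history. Let $T_{l+1}$ be the range of $f_l$.

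Each argument of $\sigma$ is affine in $c$, with values in $\frac1q\mathbb Z$ for a common denominator $q$. So $T_{l+1}$ is finite, and $f_l(t,c)$ depends only on $t$ and on the signs, in $\{-,0,+\}$, of finitely many affine forms in $c$.

Write $T=T_L$ and call $\tau(x)=\tau^L(x)$ the *state* of $x$. It determines $\operatorname{hd}(x)$. For $t\in T$ and $c\in\mathbb N^{R\times T}$, let $t|l$ be the prefix of $t$ in $T_l$. Obtain $c|l$ by summing coordinates with the same relation and prefix. We say that $c$ *fits* $t$ if
$$f_l(t|l,\,c|l)=t|(l+1)\quad\text{for all }l<L.$$

Let $\operatorname{sg}(c)$ list the signs of all the forms above at the vectors $c|l$. Whether $c$ fits $t$ depends only on $t$ and $\operatorname{sg}(c)$. Convex combinations of vectors with equal signs have those same signs.

For a labeling $\mu$ of the entities by $T$, let $c^\mu(x)$ count the in-neighbors of $x$ by relation and label. We only consider labelings with $\mu(x)|0=\mathbf h_x^{(0)}$.

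**Levels.** Let $\operatorname{lv}(x)=d(x,v)$ if $x=v$ or $d(u,x)+d(x,v)\le K$, and $\operatorname{lv}(x)=\infty$ otherwise. The value of $Q$ is determined by the number of entities with each state and each finite level.

Call $y$ *eligible* for $x$ if $\operatorname{lv}(y)\le\operatorname{lv}(x)+1$ or $\operatorname{hd}(y)+\operatorname{lv}(x)+1>K$.

**Lemma A.1.**

*(a) If $c^\mu(x)$ fits $\mu(x)$ for every $x$, then $\mu=\tau$.*

*(b) The level is the only function into $\{0,\dots,K,\infty\}$ with the following properties.*

- *(L1) Only $v$ has level 0, and it does. An entity $y$ of finite level $j\ge1$ has $\operatorname{hd}(y)+j\le K$.*
- *(L2) The source of every edge is eligible for its target.*
- *(L3) Every entity of finite level $j\ge1$ has an edge to an entity of level $j-1$.*

*Proof.* Part (a) follows by induction on the layers.

For (b), properties (L1) and (L2) follow from the definition. For (L3), take the next entity on a shortest path to $v$. Its distance from $u$ is larger by at most one.

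Suppose $\operatorname{lv}'$ also has the three properties. If $\operatorname{lv}'(y)$ is finite, (L3) gives $d(y,v)\le\operatorname{lv}'(y)$, and then (L1) gives $\operatorname{lv}(y)\le\operatorname{lv}'(y)$. Conversely, let $\operatorname{lv}(y)=j\ge1$ be finite. Then $y$ has an edge to some $x$ of level $j-1$, and $\operatorname{lv}'(x)=j-1$ by induction. Since $\operatorname{hd}(y)+j\le K$, (L2) gives $\operatorname{lv}'(y)\le j$. ∎

We use the MSO-definability of $Q$ only through the following known fact.

**Lemma A.2 (Pumping).** *Consider instances obtained by a fixed FO interpretation from rooted forests of bounded height with a fixed finite set of colors. The forest may be taken in disjoint union with an arbitrary finite structure over a fixed vocabulary. There is $z$ such that deleting one of more than $z$ isomorphic trees, or isomorphic sibling subtrees, does not change $Q$.*

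Indeed, for a fixed quantifier rank and large $z$, such a deletion preserves all MSO sentences of that rank in the forest (Gajarský and Hliněný 2015, Theorem 3.2). This equivalence is preserved by disjoint unions (see Makowsky 2004), and $Q$ translates into an MSO sentence through the interpretation.

### A.3 Patterns

A *pattern* of an instance is a partition of its entities into *classes*, with unary predicates and level constant on each class. For classes $a,b$ and a relation $r$, the triple $(a,r,b)$ must be designated as one of the following:

- *empty*: there is no $r$-edge from $b$ to $a$;
- a *link*: all $r$-edges from $b$ to $a$ are present;
- a *branch*: $\operatorname{lv}(b)=\operatorname{lv}(a)+1<\infty$, each entity of $b$ has exactly one $r$-edge into $a$, leading to its *parent*, and each entity of $a$ has the same number $m_b$ of such children.

Each class may be the source of at most one branch. A class $b$ that is the source of none is a *root*, and we put $m_b=|b|$. The numbers $m_b$ are the *multiplicities*. The remaining data form the *skeleton*.

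All entities of $a$ have the same number of $r$-in-neighbors in $b$, called the *degree* of $(a,r,b)$. Hence states are constant on classes, and $\operatorname{hd}$ depends only on which degrees are positive.

**Lemma A.3 (Rewiring).** *For every $s$ there is $s'$ with the following property. Partition an instance into sorts on which state and level are constant, and refine this partition into at most $s$ groups. Let $\delta(x)$ count the in-neighbors of $x$ by relation and sort. Then the edges can be rearranged so that:*

1. *all states and levels are unchanged;*
2. *the new vector $\tilde\delta(x)$ lies in the convex hull of the old vectors of the group of $x$;*
3. *the new instance has a pattern with at most $s'$ classes, each contained in a group.*

*Proof.* Here "bounded" means bounded in terms of $s$ and the network. Split the groups so that $\operatorname{sg}(c^\tau(x))$ is constant on each.

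*Choosing the vectors.* We use the parity argument of Eisenbrand and Shmonin (2006). While two entities of a group carry distinct vectors that are congruent modulo 2, replace both vectors by their midpoint. The sum of squared norms decreases, so the process stops. The resulting vectors $\tilde\delta$ satisfy property 2, take boundedly many values, and have the old sum on each group.

By property 2, $\tilde\delta(x)(r,S)\le|S|$, and this entry is positive only if the sort $S$ is eligible for $x$. Any graph realizing $\tilde\delta$ has the old states by Lemma A.1(a), and the old levels satisfy (L1) and (L2) in it. It remains to arrange (L3) and property 3.

*Shared and private edges.* For each sort $S$ and each occurring size $\tilde\delta(x)(r,S)$, fix one *shared* subset of $S$ of that size.

Let $S$ have finite level $j\ge1$. The pairs $(x,r)$ with $\operatorname{lv}(x)=j-1$ have total size $\sum\tilde\delta(x)(r,S)\ge|S|$, by (L3) in the old instance. Choose a minimal family of these pairs with total size at least $|S|$. Set one pair aside, let $Z$ be its shared subset, and call the other pairs of the family *private for $S$*.

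The total size of the private pairs lies between $|S|-|Z|$ and $|S|$. So there is a set $Z_S\subseteq S$ of exactly that size with $Z\cup Z_S=S$. The private pairs will partition $Z_S$ among themselves. In every other case, the $r$-in-neighbors of $x$ in a sort are the shared subset of the required size. This ensures (L3).

*The forest.* Color each entity by its group, its vector, the shared sets and sets $Z_S$ containing it, and the pairs $(r,S)$ for which it is private. There are boundedly many colors. The private edges will form a forest. The *shape* of an entity is the isomorphism type of its subtree, including colors and relations.

Entities of level $K$ or $\infty$ are leaves. Proceed for $j=K,\dots,1$, assuming that level $j$ has boundedly many shapes. Order each $Z_S$ of level $j$ by shape, and give consecutive intervals to its private pairs. All but boundedly many intervals contain a single shape. If all the intervals given to $x$ do, then those shapes and the color of $x$ determine the shape of $x$. So level $j-1$ has boundedly many shapes too.

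Put two entities in the same class if they have the same shape and either both have no parent, or they are joined by the same relation to parents in the same class. This gives boundedly many classes. Private edges form branches and all other edges form links. ∎

**Schemes.** A *scheme* is the skeleton of a pattern together with multiplicities in $\{1,2,\dots,\infty\}$, such that every class is of one of two kinds:

- *single*: a root of multiplicity 1 with no children;
- *large*: a root of multiplicity $\infty$, or a descendant of one.

The classes $\{u\}$ and $\{v\}$ must be single. An *expansion* is the instance obtained by giving finite positive values to the infinite multiplicities.

A triple is *infinite* if it is a branch of multiplicity $\infty$ or a link from a large class. A link $(a,r,b)$ is *main* if $b$ is a large root and $\operatorname{lv}(b)=\operatorname{lv}(a)+1<\infty$. The other links from large classes are *side links*. By (L3), each large root $b$ of finite level has some number $\kappa_b\ge1$ of main links.

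In an expansion, the degrees of links are tied to the sizes of classes. The following construction removes these ties. Given a positive *demand* $\omega(a,r,b)$ for each infinite triple, a *free instance* is built as follows.

1. Take one entity for each single class.
2. For each main link $(a,r,b)$, take a *batch* of $\omega(a,r,b)$ trees with root class $b$, and join their roots by $r$ to all entities of $a$. Within these trees, infinite branches have their demands as multiplicities. For each large class of level $\infty$, take one batch of any size.
3. For each side link $(a,r,b)$, use a fixed batch whose trees contain the class $b$. Mark one $b$-entity in each of $\omega(a,r,b)$ of its trees, and join the marked entities by $r$ to all entities of $a$. No tree may receive two marks.
4. Keep all links from single classes complete.

Each infinite triple now has its demand as its degree, and the other degrees are those of the scheme. In both expansions and free instances, the levels are those of the skeleton, by Lemma A.1(b). A free instance is *$z$-large* if all demands are at least $z$ and each batch has at least $z$ unmarked trees.

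Step 3 needs enough trees. We will ensure this using the following observation.

> $(\ast)$ For a side link $(a,r,b)$, the root class of the trees containing $b$ has level $\infty$ or level at most $\operatorname{lv}(a)$.

Indeed, if $a$ and $b$ have finite levels, then (L1) and (L2) give $\operatorname{lv}(b)\le\operatorname{lv}(a)+1$. If equality holds, $b$ is not a root, because the link is not main.

**Lemma A.4.** *For every scheme there is $z$ such that $Q$ takes one common value on all $z$-large free instances and all expansions whose chosen values are at least $z$.*

*Proof.* Free instances are interpreted in forests colored by class, batch and mark. For large $z$, applying Lemma A.2 from the leaves upward reduces all $z$-large ones to the same forest. So $Q$ is constant on them. The same argument applies to expansions. It remains to find one member of each family with the same value of $Q$.

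Name the infinite multiplicities $M_1,\dots,M_p$. List those of finite level first, by decreasing level, and then those of level $\infty$. If $p=0$, the two families coincide.

For each labeling $\mu$ of the classes by $T$, each class $a$ and each form in $\operatorname{sg}$, the value of the form at $c^\mu(a)$ in an expansion is a multilinear polynomial in $M$. For a large enough integer $E>p$, all these finitely many polynomials have constant sign on
$$\Omega=\{M: M_1\ge E,\ M_{s+1}\ge M_s^E\text{ for all }s<p\}.$$
To see this, order monomials by the highest variable in which they differ. On $\Omega$, a higher monomial is at least $E$ times any lower one.

Let $X$ be a large common multiple of the numbers $\kappa_b$. Put $Y_n=X^{(E+1)^n}$ and $M_s=Y_{s(p+1)}$.

For a class $a$, let $g$ be the number of variables whose level is finite and greater than $\operatorname{lv}(a)$. Define $M^a$ by
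$$M^a_s=\begin{cases}M_s/\kappa_b& s\le g\text{ and }M_s\text{ belongs to a root }b,\\ M_s& s\le g\text{ otherwise},\\ Y_{g(p+1)+s-g}& s>g.\end{cases}$$
For large $X$, both $M$ and $M^a$ lie in $\Omega$. Let $\omega(a,r,b)$ be the degree of $(a,r,b)$ in the expansion with values $M^a$. Give the batches of level $\infty$ their sizes from $M$.

Each infinite branch then has its multiplicity from $M$. Each large root $b$ of finite level, with variable $M_s$, has $\kappa_b$ batches of size $M_s/\kappa_b$. So every class has the same size as in the expansion with values $M$.

For a side link into $a$, put $n=g(p+1)+p$. Its demand is at most $Y_n^p$. By $(\ast)$, the root variable of its batch has index greater than $g$, so the batch has at least $Y_n^{E+1}/\max_b\kappa_b$ trees. Hence the free instance exists and is $z$-large when $X$ is large.

Let $\mu$ give the states of the classes in the expansion with values $M$. Since $M,M^a\in\Omega$, the vector $c^\mu(a)$ has the same signs in the free instance as in that expansion. By Lemma A.1(a), $\mu$ also gives the states of the free instance. States, levels and class sizes agree, so the values of $Q$ agree. ∎

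### A.4 Surrogate States

States need not be CML-definable, since the backbone can compare two large counts. We define surrogates that settle such comparisons by a fixed order.

Order $R\times T_l$ lexicographically by relation and then by the successive entries of the history. The prefix maps are then monotone.

Let $\Sigma$ be a set of coordinates of a count vector $c$. An *inflation of $c$ on $\Sigma$* is a sequence of count vectors such that:

- every term agrees with $c$ outside $\Sigma$;
- each coordinate in $\Sigma$ tends to infinity, as does its ratio to every earlier coordinate in $\Sigma$.

Along an inflation, an affine form eventually has the sign of its last nonzero coefficient in $\Sigma$. If it has no such coefficient, it keeps its sign at $c$. Thus $f_l(t,\cdot)$ has an eventual value $f_l^\infty(t,c,\Sigma)$ that does not depend on the inflation.

For a parameter $B\ge1$, put $N_l=B|T|^{L-l}$ and $N=N_0$. Let $\lambda^0=\tau^0$. Given $\lambda^0,\dots,\lambda^l$, let $c^l(x)$ count in-neighbors by relation and $\lambda^l$, and define
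$$\Sigma^l(x)=\{(r,t): c^{l'}(x)(r,t|l')\ge N_{l'}\text{ for all }l'\le l\},$$
$$\lambda^{l+1}(x)=f_l^\infty\big(\lambda^l(x),c^l(x),\Sigma^l(x)\big).$$
Write $\lambda=\lambda^L$ and $\Sigma=\Sigma^L$. The *type* of $x$ is the pair $(\lambda(x),\min(c^\lambda(x),N))$, with the minimum taken coordinatewise.

**Lemma A.5.**

*(a) Each type is CML-definable, and $\lambda(x)$ records $\operatorname{hd}(x)$ correctly. If a labeling $\mu$ is such that every pair $(\mu(x),\min(c^\mu(x),N))$ occurs as a type in some instance, then $\mu=\lambda$.*

*(b) If $\operatorname{sg}(c)=\operatorname{sg}(c^\lambda(x))$, then all late terms of any inflation of $c$ on $\Sigma(x)$ fit $\lambda(x)$.*

*Proof.* (a) A coordinate with count at least $N$ belongs to $\Sigma^l(x)$, and $\min(c^l(x),N)$ determines $\Sigma^l(x)$. So $\lambda^{l+1}(x)$ is a function of $\lambda^l(x)$ and $\min(c^l(x),N)$. Definability and the claim about $\mu$ follow by induction on $l$. The distance coordinate depends only on which counts are positive, and inflation does not change that.

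(b) The eventual signs depend only on $\operatorname{sg}(c)$ and $\Sigma(x)$, so we may assume $c=c^\lambda(x)$. For $l<L$, a coordinate in $\Sigma^l(x)$ has count at least $|T|N_{l+1}$ and at most $|T|$ extensions. One of them therefore lies in $\Sigma^{l+1}(x)$.

Hence $\Sigma^l(x)$ is exactly the set of prefixes of members of $\Sigma(x)$. Since the prefix maps are monotone, the inflation projects to an inflation of $c^l(x)$ on $\Sigma^l(x)$. The definition of $\lambda^{l+1}$ now gives the claim. ∎

Two instances $G,G'$ *differ by a move* if:

- they have the same entities, head, tail, labeling $\lambda$ and levels;
- all edges on which they differ lie within a set of at most four entities;
- for every $x$, the vector $\varepsilon(x)=c^\lambda_{G'}(x)-c^\lambda_G(x)$ is supported in $\Sigma_G(x)$.

A move can change the true states of many entities. Nevertheless, it cannot change $Q$ when $B$ is chosen suitably.

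**Lemma A.6.** *For some $B$, moves do not change $Q$.*

*Proof.* Suppose that for each $B$ there is a move from $G_B$ to $G'_B$ that changes $Q$.

*Step 1: bounded patterns.* Let $W$ contain the at most four entities of the move and, for each of them that needs one, a witness to (L3) in $G'_B$. Let $\tau$ and $\tau'$ be the states in $G_B$ and $G'_B$.

Make each entity of $W$ a sort, and sort the other entities by $(\tau,\tau',\lambda,\operatorname{lv})$. Within sorts, form groups according to $\Sigma(x)$ and the signs of $c^\tau(x)$, $c^{\tau'}(x)$ and $c^\lambda(x)$, all computed in $G_B$. The number of groups is bounded independently of $B$.

Apply Lemma A.3 to obtain $\tilde G_B$. The entities of $W$ keep their vectors $\delta$, so the edges within $W$ are unchanged. Apply the same edge changes as in the move to obtain $\tilde G'_B$.

In $\tilde G'_B$, the vector $c^{\tau'}(x)$ equals its value in $G'_B$ if $x\in W$, and has the same signs otherwise. So the states of $\tilde G'_B$ are $\tau'$. Its levels are the old ones, because any added edges are eligible and $W$ retains the witnesses to (L3). Therefore
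$$Q(\tilde G_B)=Q(G_B)\ne Q(G'_B)=Q(\tilde G'_B).\tag{3}$$

Each class $a$ inherits a label $\lambda(a)$, a set $\Sigma(a)$ and a vector $\varepsilon(a)$, which is zero outside $W$. Let $c_a$ count its in-neighbors in $\tilde G_B$ by these inherited labels. By convexity, $c_a\ge B$ on $\Sigma(a)$, and $c_a$ has the signs required in Lemma A.5(b).

*Step 2: a common scheme.* Pass to an infinite set of values of $B$ on which the skeleton, the inherited data and the edge changes are constant, and each multiplicity is constant or tends to infinity.

Split each class of constant size into singletons, and split its descendants accordingly. Redesignate branches into singletons as links. The instances $\tilde G_B$ are now expansions of one scheme $\mathcal S$, with values tending to infinity. The instances $\tilde G'_B$ are expansions of a scheme $\mathcal S'$ that differs from $\mathcal S$ only in links between single classes. Choose $z$ as in Lemma A.4 for both schemes.

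*Step 3: making the surrogates true states.* Fix a class $a$. For each $(r,t)\in\Sigma(a)$ there is an infinite triple $(a,r,b)$ with $\lambda(b)=t$, because $c_a(r,t)\ge B$ is unbounded.

Start with the degrees into $a$ in $\tilde G_B$, and increase one such degree for each $(r,t)\in\Sigma(a)$. By Lemma A.5(b), we can do this so that the resulting count vector $c$ and the vector $c+\varepsilon(a)$ both fit $\lambda(a)$. Here we use that adding a fixed vector supported in $\Sigma(a)$ to the late terms of an inflation gives another inflation. Call the resulting demands $\omega^B(a,\cdot,\cdot)$. They all tend to infinity with $B$.

Choose $B_\infty,B_K,\dots,B_0$ in this order, and give each class of level $j$ its demands from $\omega^{B_j}$. Take each $B_j$ so large that all these demands exceed $z$ plus the sum of all demands chosen earlier.

By $(\ast)$, the batch used by a side link either has unrestricted size, or has as its size a demand chosen later than that of the link. So there is a $z$-large free instance $F$ of $\mathcal S$ with these demands. The edge changes turn it into a $z$-large free instance $F'$ of $\mathcal S'$.

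By Lemma A.1(a), the inherited labeling $\lambda$ is the true state labeling of both $F$ and $F'$. Their levels agree too, so $Q(F)=Q(F')$. Lemma A.4 now gives $Q(\tilde G_B)=Q(\tilde G'_B)$ for large $B$, contradicting (3). ∎

Fix such a $B$ from now on. The *kind* of an entity consists of its type and its level. A *slot* $(x,r,t)$ is owned by $x$ and contains the $r$-in-neighbors of $x$ with label $\lambda=t$. It is *full* if it has at least $N$ members, in which case $(r,t)\in\Sigma(x)$.

**Lemma A.7.** *The number of entities of each kind determines $Q$.*

*Proof.* We use an exchange argument in the style of Ryser (1957). Let $G$ and $H$ have the same numbers. Identify their entities by a bijection that preserves kinds, and hence head and tail. Write $G_s$ and $H_s$ for the contents of a slot $s$. Each change below preserves types by Lemma A.5(a) and levels by Lemma A.1(b), and is a move.

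In both instances, add to each full slot all eligible entities with its label, one at a time. The full slots now agree, and every other slot has the same size in $G$ and $H$.

Say that a slot *covers* an entity $y$ of finite level $j\ge1$ if it contains $y$ and its owner has level $j-1$. Suppose $y\in G_s\setminus H_s$.

- If $s$ is not the unique slot covering $y$ in $G$, replace $y$ in $G_s$ by a member of $H_s\setminus G_s$.
- Otherwise, take a slot $s'$ covering $y$ in $H$. Then $s'\ne s$ and $y\notin G_{s'}$. Choose $y'\in G_{s'}\setminus H_{s'}$ and replace it by $y$ in $G_{s'}$. If $s'$ was the unique slot covering $y'$, simultaneously replace $y$ by $y'$ in $G_s$. This is possible because the two owners have the same level, so $y'$ is eligible and was not in $G_s$.

Each step keeps (L2) and (L3), involves at most four entities, and decreases $\sum_s|G_s\setminus H_s|$. So moves connect $G$ to $H$, and Lemma A.6 applies. ∎

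### A.5 From PN-GNN to Formulas

Let $j\ge1$ and $t\in T$ satisfy $\operatorname{hd}(t)+j\le K$. Call $(j,t)$ *closed* if no entity of level $j-1$ owns a full slot with label $t$. Its *excess* is the number of edges from entities labeled $t$ into level $j-1$, minus the number of entities labeled $t$ at level $j$.

The excess is nonnegative by (L3). For a closed pair it is a linear function of the numbers of entities of each kind, because a type specifies the sizes of the slots that are not full.

The *$n$-summary* of an instance consists of:

- the kind of $u$;
- the number of entities of each kind of finite level, capped at $n$;
- the excess of each closed pair, capped at $n$.

**Lemma A.8.** *For some $n$, the $n$-summary determines $Q$.*

*Proof.* Otherwise, for each $n$ there are $G_n,H_n$ with equal $n$-summaries, $Q(G_n)=1$ and $Q(H_n)=0$.

*Level $\infty$.* Add to each of the two instances $n$ copies of $G_n-u$ and $n$ copies of $H_n-u$. A copy receives from the host's head the edges that its original received from its own head. It sends no edges to the host.

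The two heads have the same type, so all copied entities keep their types, by Lemma A.5(a). They have level $\infty$, and neither $Q$ nor the summary changes. The counts of all kinds, including those of level $\infty$, now agree when capped at $n$.

*A monoid of differences.* Let $\mathbf z(G)$ list the counts of all kinds and the excesses of the closed pairs. Pass to a subsequence on which the occurring kinds, and hence the closed pairs, are constant. We may also assume that each coordinate either has one constant value in both sequences, or tends to infinity in both. Let $I$ be the set of coordinates that tend to infinity.

The definitions of the excesses are homogeneous linear equations in $\mathbf z$. Their nonnegative integer solutions supported in $I$ form a monoid $\mathcal M$, which is finitely generated by Gordan's lemma. Call an integer solution *admissible* if it has the constant values outside $I$ and is at least $N$ on $I$.

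*Adding one generator.* Let $\mathbf z_0$ be admissible, let $\gamma$ be a generator, and let $q\ge0$. We build an instance with vector $\mathbf z_0+q\gamma$. Take a *base* with entities of the kinds counted by $\mathbf z_0$, and $q$ *blocks*, each with entities of the kinds counted by $\gamma$. The head and tail are in the base. Fill the slots as follows, treating all blocks identically.

1. A slot that should be full receives all eligible entities with its label.
2. For each closed pair $(j,t)$, put each entity of level $j$ and label $t$ into one slot with that label, owned at level $j-1$ in its own base or block. There is room, since the excess coordinates of $\mathbf z_0$ and $\gamma$ are nonnegative.
3. Fill all remaining places with eligible base entities having the required label.

There are enough entities for steps 1 and 3. The number of eligible base entities with a given label is either at least $N$ or the same as in $G_n$, where the owner's kind occurs.

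Step 2 gives (L3) for closed pairs, and step 1 gives it for the others. By Lemmas A.5(a) and A.1(b), every entity has its intended kind.

This instance is interpreted in the disjoint union of a colored base and $q$ identical colored stars, whose leaves are the entities of the blocks. A base color records the kind of the entity and its edges to the positions of a block. Only finitely many colors and interpretations arise, independently of $\mathbf z_0$. By Lemma A.2, there is $q_0$, independent of $\mathbf z_0$ and $\gamma$, such that $q=q_0$ and $q=q_0+1$ give the same value of $Q$.

*Conclusion.* By Lemma A.7, $Q$ is a function of the vector. If $\mathbf z$ is admissible and large enough on $I$, taking $\mathbf z_0=\mathbf z-q_0\gamma$ shows that $Q(\mathbf z+\gamma)=Q(\mathbf z)$. By iteration, the same holds for every $\gamma\in\mathcal M$.

For large $n$ and much larger $n'$, we have $\mathbf z(H_{n'})-\mathbf z(G_n)\in\mathcal M$. So $Q(H_{n'})=Q(G_n)$, a contradiction. ∎

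**Lemma 4 (Restated).** *Every MSO classifier learned by a $k$-hop PN-GNN is definable in $\mathrm{PCML}_k$.*

*Proof.* Take $n$ from Lemma A.8. There are finitely many $n$-summaries. The condition $d(u,v)\le L$ is a tail atom, so we may treat two cases separately.

Suppose $d(u,v)\le L$. We express each part of the summary.

- The kinds of $v$ and $u$ are given by tail atoms, using $P_h$ to locate $u$.
- Every other entity of finite level lies in a cell, so count atoms give the capped counts. These also determine which pairs are closed.
- Let $(j,t)$ be closed with $i=\operatorname{hd}(t)\ge1$, and let $\varphi_t$ define the label $t$. An entity of $D_{j-1}$ that receives an edge from an entity labeled $t$ has level $j-1$. It therefore receives at most $|R|N$ such edges. So the excess is at most $e$ exactly when $\mathsf O_{ij}^{|R|N,e}\varphi_t$ holds.
- If $\operatorname{hd}(t)=0$, only $u$ can have label $t$. The capped excess is then determined by the counts capped at $n+1$.

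So in this case $Q$ is a Boolean combination of atoms.

Suppose $d(u,v)>L$. Form $G^*$ by moving $P_h$ to a new isolated entity with no other predicates. All pooled cells are empty in both instances and $\mathbf h_v^{(L)}$ is unchanged, so $Q(G)=Q(G^*)$.

The summary of $G^*$ depends only on the type of $v$ in $G^*$. A CML formula holds at $v$ in $G^*$ exactly when the formula obtained by replacing $P_h$ with $\neg\top$ holds at $v$ in $G$. So in this case a tail atom defines $Q$. ∎

*Proof of Theorem 5.* Lemma 4 gives (1)⇒(3), Lemma 3 gives (3)⇒(2), and (2)⇒(1) is immediate. ∎

### A.6 The Hierarchy and Conjunctive Rules

*Proof of Theorem 6.* Pooling a coordinate that is constantly 1 detects whether $C_{ij}$ is empty.

For the negative claim, take a path $u=a_0\to\dots\to a_{i-1}$ and edges from $a_{i-1}$ to two entities $w,w'$.

- If $j\ge2$, let $G$ contain two internally disjoint paths from $w$ to $v$, of lengths $j-1$ and $j$. Obtain $H$ by starting the longer path at $w'$ instead.
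- If $j=1$, put $v=w$, and let $G$ have loops at $w$ and $w'$. Obtain $H$ by replacing the loop at $w$ with the edge $w'\to w$.

By induction on layers, $w$ and $w'$ have equal representations, and every entity has the same representation in $G$ and $H$. All distances from $u$ and to $v$ agree, except that $d(w',v)$ is $\infty$ in $G$ and $j$ in $H$. Thus all other cells give the same multisets, while $C_{ij}$ is empty in $G$ and equals $\{w'\}$ in $H$. ∎

*Proof of Theorem 7.* By Theorem 5, some $\psi\in\mathrm{PCML}_k$ defines $Q$. Let $n\ge2$ exceed all numbers occurring in $\psi$.

Call a walk $w_j\to\dots\to w_0=v$ *tight* if $w_s=u$ occurs only for $s=d(u,v)$. For $0\le j\le K$, let $W_j$ be the set of starting points of tight walks of length $j$. For modal $\varphi$, the statement "some member of $W_j$ satisfies $\varphi$" is a modal property of $v$.

We build an instance $G^\sharp$ in two steps. First, for $1\le j\le K$ and $w\in W_j\setminus\{u\}$, add a copy $(w,j)$ with the predicates and the original incoming edges of $w$. Write $(u,j)=u$ and $(v,0)=v$. Add the edge $r((w,j),(x,j-1))$ whenever $r(w,x)$ holds, $w\in W_j$ and $x\in W_{j-1}$.

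Each $(w,j)$ has a walk of length $j$ to $v$. It has no shorter one, because the function equal to $d_G(\cdot,v)$ on old entities and to $j$ on $(w,j)$ drops by at most one along every edge.

Second, replace every entity other than $u$ by $n$ twins, and every edge by all edges between the corresponding twins. If $v\ne u$, one twin of $v$ is the tail.

The instance $G$ embeds in $G^\sharp$, and the projection $\pi:G^\sharp\to G$ is a homomorphism. So $Q(G)=Q(G^\sharp)$. Every incoming edge of $\pi(x)$ lifts to an incoming edge of $x$, so $\pi$ preserves the truth values of modal formulas.

Shortest paths to the tail project to tight walks. Hence $\pi(D_j)=W_j$ for $j\le K$, where $D_j$ is taken in $G^\sharp$. For $j\ge1$, each member of $W_j\setminus\{u\}$ has at least $n$ preimages in $D_j$.

In $G^\sharp$, a quantifier $\exists^{\ge s}$ with $2\le s\le n$ holds exactly when it has a witness other than $u$. So each CML formula in $\psi$ can be replaced by a modal formula that does not depend on $G$. After this replacement, the atoms evaluate in $G^\sharp$ as follows.

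- A tail atom has the same value as in $G$.
- A count atom holds exactly when $W_j$ meets $Y$ in $G$.
- An overlap atom holds exactly when no member of $W_{j-1}$ has an in-neighbor in $Y$ in $G$. Indeed, one such edge gives an entity of $D_{j-1}$ at least $n>m$ edges from $Y$. If there is none, both conditions of the atom hold.

All three are modal properties of $v$ in $G$. Hence a modal formula defines $Q$, and by Theorem 1 a C-GNN learns it. ∎
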